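# When do extreme geometric quantiles follow the density?

Claude

*Autonomous unpublished manuscript*

**Abstract.** For elliptical distributions with finite variance, extreme geometric quantile contours are known to be oriented against the density contours. We determine how far this mismatch extends. Consider a density on $\mathbb{R}^d$, $d\ge2$, which has infinite variance or homothetic level sets, and suppose that its extreme quantile regions and its low level sets have a common star-shaped limit shape. We prove that this shape is a centered ball if the distribution is centrally symmetric, or if its moment index is at least an explicit constant $a_d\in(1,2)$. This constant is optimal: for every $a\in(0,a_d)$, we construct a density with tail index $a$ and an anisotropic limit shape, all of whose sufficiently extreme quantile contours are exactly density contours. In dimension three, the threshold is $(\sqrt{73}-1)/6$.

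**AMS Subject Classifications:** 62H05, 62G32, 45G10.

**Keywords:** Extreme quantile, geometric quantile, density level set, heavy tail, rigidity.

## 1 Introduction

Let $X$ be a random vector with density $f$ on $\mathbb{R}^d$, $d\ge2$. For $u$ in the open unit ball, the geometric quantile $q(u)$ of Chaudhuri (1996) minimizes $q\mapsto\mathbb{E}(\|X-q\|-\|X\|)-\langle u,q\rangle$. Write $e(x)=x/\|x\|$ and $e(0)=0$. The map $q$ is the inverse of
$$F(x)=\mathbb{E}\,e(x-X).$$
The spatial depth $D=1-\|F\|$ is continuous, positive and vanishes at infinity. We are interested in comparing the quantile regions and the density level sets,
$$Q_\alpha=\{q(u):\|u\|\le\alpha\}=\{D\ge1-\alpha\},\qquad L_t=\{f\ge t\},$$
as $\alpha\uparrow1$ and $t\downarrow0$.

Girard and Stupfler (2017) showed that if $X$ has a finite covariance matrix $\Sigma$, then
$$(1-\alpha)\|q(\alpha u)\|^2\to\tfrac12(\operatorname{tr}\Sigma-u'\Sigma u)$$
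for every unit vector $u$. For an elliptical density, $Q_\alpha$ is therefore longest where $L_t$ is shortest. They concluded that extreme geometric quantiles are disconnected from the shape of the density.

Several later works describe these quantiles in other settings. Girard and Stupfler (2015) obtained asymptotics under multivariate regular variation, where the tail does enter the limit when its index is below two. Paindaveine and Virta (2021) relaxed the regularity assumptions. Singha *et al.* (2026) gave moment-free bounds on the norm and a third-order expansion. Hallin and Konen (2024) compared geometric and transport-based contours. To our knowledge, it has not been decided when the extreme regions $Q_\alpha$ and $L_t$ can have the same anisotropic shape. Dutta *et al.* (2011) considered the agreement of depth and density contours for Tukey depth.

We show that the mismatch is governed by a critical moment order $a_d$ strictly between one and two. For densities with infinite variance or homothetic level sets, a common anisotropic limit shape is impossible when the moment index is at least $a_d$. It is also impossible under central symmetry, however heavy the tail. Neither statement assumes regular variation. For every positive index below $a_d$, on the other hand, there are skewed densities whose extreme quantile regions are *equal* to density level sets.

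Section 2 states the results, Section 3 gives examples, and Section 4 contains the proofs.

## 2 Main results

Let $\sigma$ be the uniform probability measure on $S^{d-1}$. A *star body* is a set $K=\{x:\|x\|_K\le1\}$, where $\|x\|_K=\|x\|/\rho(e(x))$ and $\rho$ is positive and continuous on $S^{d-1}$. We call $K$ *round* if $\rho$ is constant.

A family of sets $(A_s)$ has *limit shape* $K$ if there are $c_s>0$ such that, for every $\varepsilon\in(0,1)$,
$$(1-\varepsilon)c_sK\subset A_s\subset(1+\varepsilon)c_sK\quad\text{eventually}.$$
See Balkema and Nolde (2010) for this notion applied to density level sets. We use two conditions.

**(M)** The families $(Q_\alpha)_{\alpha\uparrow1}$ and $(L_t)_{t\downarrow0}$ both have the star body $K$ as limit shape.

**(H)** Either $\mathbb{E}\|X\|^2=\infty$, or $f(x)=h(\|x\|_K)$ for some function $h$.

Condition (M) compares shapes only, and imposes no relation between $\alpha$ and $t$. Condition (H) excludes matches obtained by tuning the covariance matrix on a bounded set, see Section 3.2. The *moment index* of $X$ is $\sup\{b\ge0:\mathbb{E}\|X\|^b<\infty\}$.

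We first define the threshold. Set $g(x)=\Gamma((x+1)/2)/\Gamma(x/2)$ and
$$\Lambda_d(a)=\frac{g(2-a)\,g(d+1+a)}{g(a)\,g(d+1-a)},\qquad0<a<2.$$

**Proposition 1.** *The function $\Lambda_d$ is strictly decreasing, and $\Lambda_d(a)=1$ has a unique solution $a_d$. One has $1<a_d<2$, and $a_d\to1$ as $d\to\infty$.*

Condition (M) leads to a nonlinear equation on the sphere. Let $Z$ be independent of $X$ with density $\frac12(1+z^2)^{-3/2}$, and put $Y_t=t+\sqrt{1-t^2}\,Z$ for $|t|\le1$. Define
$$k_a(t)=2\,\mathbb{E}(Y_t^+)^a\quad(0<a<2),\qquad k_2(t)=1-t^2,$$
and $T_a\varphi(u)=\int k_a(\langle u,\theta\rangle)\varphi(\theta)\,d\sigma(\theta)$. For $0<a\le2$, the equation is
$$\rho^a=T_a(\rho^{d+a}).\tag{$E_a$}$$
For symmetric distributions of index zero, it is replaced by
$$\log\rho(u)=\frac{\int\kappa_0(\langle u,\theta\rangle)\rho(\theta)^d\,d\sigma(\theta)}{\int\rho^d\,d\sigma},\qquad\kappa_0(t)=\sum_{j\ge1}\frac{t^{2j}}{2j(2j-1)}.\tag{$E_0$}$$
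Solutions are always understood to be positive and continuous.

**Proposition 2.** *Assume (M) and (H), and let $a$ be the moment index. If $a>0$, a multiple of $\rho$ solves $(E_{\min(a,2)})$. If $a=0$ and $X\overset{d}{=}-X$, a multiple of $\rho$ solves $(E_0)$.*

**Proposition 3.**

*(i) For $0<a\le2$, equation $(E_a)$ has a nonconstant solution if and only if $a<a_d$.*

*(ii) For $0\le a\le2$, every even solution of $(E_a)$ is constant.*

These propositions yield our first main result.

**Theorem 1.** *Assume (M) and (H). Then $K$ is round in each of the following cases:*

*(i) the moment index of $X$ is at least $a_d$;*

*(ii) $X\overset{d}{=}-X$;*

*(iii) $K=-K$ and the moment index is positive.*

Thus a finite variance is more than is needed to rule out an anisotropic match. The second main result shows that $a_d$ cannot be lowered, even if (M) is strengthened to exact equality of the regions.

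**Theorem 2.** *Let $0<a<a_d$. There are a star body $K$ which is not round, a constant $c>0$ and a continuous positive density $f$ such that $f(x)\sim c\|x\|_K^{-d-a}$ as $\|x\|\to\infty$, and*
$$f=c\,D^{1+d/a}\quad\text{outside a compact set}.$$
*The moment index is $a$, condition (M) holds, and for all $\alpha$ close enough to $1$,*
$$Q_\alpha=L_{c(1-\alpha)^{1+d/a}}.$$

For these distributions, geometric quantiles and the density rank all sufficiently remote points in the same order. Since $a_d>1$, there are such examples with a finite mean in every dimension. By Theorem 1(iii), their limit shapes are necessarily skewed. We make no claim about central contours, or about asymmetric distributions of moment index zero.

## 3 Examples and illustrations

### 3.1 Below the threshold

Since $g(x+2)=g(x)(x+1)/x$,
$$\Lambda_3(a)=\frac{(1+a)(3+a)(2-a)}{a(2+a)(3-a)}.$$
Hence $3a_3^2+a_3-6=0$, that is, $a_3=(\sqrt{73}-1)/6\approx1.257$. Numerically, $a_2\approx1.40$.

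An explicit shape is available for $d=2$ and $a=1$. Lemma 1 below gives $k_1(t)=1+t$. Parametrize the circle by an angle $\phi$, and let
$$\rho(\phi)=3+2\cos\phi.$$
The averages of $\rho^3$, $\rho^3\cos\phi$ and $\rho^3\sin\phi$ are $45$, $30$ and $0$. Therefore $T_1(\rho^3)=15\rho$, and $\rho/\sqrt{15}$ solves $(E_1)$.

The proof of Theorem 2 applies to any nonconstant solution. It thus produces a density with a Cauchy-type tail whose extreme quantile contours are density contours and converge, after scaling, to this limaçon. In the limit they extend five times further in one direction than in the opposite one.

### 3.2 About the assumptions of Theorem 1

Let $f(x)=h(x'S^{-1}x)$, with $h$ nonincreasing and $S$ positive definite. By Theorem 1(ii), the regions $Q_\alpha$ cannot have the ellipsoid $\{x'S^{-1}x\le1\}$ as limit shape unless $S$ is a multiple of the identity. This holds for every such generator $h$, including those with no finite moment of positive order.

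Condition (H) cannot be dropped. Given a positive definite $\Sigma$, define $K$ by $\rho(u)^2=\operatorname{tr}\Sigma-u'\Sigma u$. Take $f=\varepsilon f_1+(1-\varepsilon)f_2$, where $f_1\propto\exp(-\|x\|_K)$ and $f_2$ is uniform on a centered ellipsoid. For small $\varepsilon$, the ellipsoid can be chosen so that $f$ has covariance matrix $\Sigma$. The low level sets are dilates of $K$, and (7) below gives (M). This match depends on the choice of the bounded component $f_2$.

## 4 Proofs

**Proof of Proposition 1.** The digamma function is increasing and strictly concave, so $g$ is increasing and strictly log-concave. Hence both $g(d+1+a)/g(a)$ and $g(2-a)/g(d+1-a)$ decrease strictly in $a$. Moreover, $\Lambda_d(1)=(d+1)/d$ and $\Lambda_d(2-)=0$. For fixed $a>1$, $\Lambda_d(a)\to g(2-a)/g(a)<1$ as $d\to\infty$. ∎

Throughout, $p=1+d/a$ when $a>0$. Put $H(x,y)=1-\langle e(x-y),e(x)\rangle$. For $x\notin\{0,y\}$,
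$$\sqrt{2H(x,y)}=\|e(x-y)-e(x)\|\le2\min(1,\|y\|/\|x\|).\tag{1}$$
Since $2\mathbb{P}(Z>z)=1-z/\sqrt{1+z^2}$, we also have, for $r,s>0$ and unit vectors $\theta\ne\pm u$,
$$H(ru,s\theta)=2\,\mathbb{P}\big(sY_{\langle u,\theta\rangle}>r\big).\tag{2}$$

By the Funk–Hecke theorem, $T_a$ acts on spherical harmonics of degree $l$ as multiplication by a number $\lambda_l$. The next lemma collects what we need about this operator.

**Lemma 1.** *For $0<a<2$, one has $k_a(t)=\sum_{m\ge0}b_mt^m$ on $[-1,1]$, where*
$$b_0=\tfrac12B\big(\tfrac{1+a}2,\tfrac{2-a}2\big),\quad b_1=\tfrac a2B\big(\tfrac a2,\tfrac{3-a}2\big),\quad b_{m+2}=\frac{(m-a)(m+a-1)}{(m+1)(m+2)}\,b_m,\tag{3}$$
*and $p\lambda_1/\lambda_0=\Lambda_d(a)$. For $a=2$, $\lambda_1=0$. For $1\le a\le2$, $\lambda_l\le0$ for all $l\ge2$. Finally, every solution of $(E_a)$, $0\le a\le2$, is of class $C^1$.*

**Proof of Lemma 1.** Let $0<a<2$, $|t|<1$ and $R=(r^2-2rt+1)^{1/2}$. The density of $Y_t$ at $r$ is $(1-t^2)/(2R^3)$, so
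$$k_a(t)=(1-t^2)\int_0^\infty\frac{r^a}{R^3}\,dr=a\int_0^\infty r^{a-1}\Big(1-\frac{r-t}R\Big)dr.$$
This function extends holomorphically to the unit disc. Differentiating the last expression, and then integrating by parts, gives
$$k_a'=a\int_0^\infty r^{a-1}\partial_r\Big(\frac rR\Big)dr,\qquad k_a''=a\int_0^\infty r^{a-1}\partial_r\Big(\frac{r^2}{R^3}\Big)dr=\frac{a(1-a)}{1-t^2}\,k_a.$$
These identities yield (3). The recursion implies $b_m=O(m^{-2})$, so the expansion extends to $[-1,1]$ by continuity.

The same bound shows that $\sqrt{1-t^2}\,k_a'(t)\to0$ as $t\to\pm1$. Thus $u\mapsto k_a(\langle u,\theta\rangle)$ has a jointly continuous gradient on the sphere. This also holds for $\kappa_0$ and $k_2$, which proves the regularity statement.

Next, $\lambda_0=\int k_a(\theta_1)\,d\sigma$, $\lambda_1=\int\theta_1k_a(\theta_1)\,d\sigma$ and $\int\theta_1^{2j}d\sigma=(1/2)_j/(d/2)_j$. By (3) and Gauss's summation formula,
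$$\lambda_0=b_0\,{}_2F_1\big(-\tfrac a2,\tfrac{a-1}2;\tfrac d2;1\big)=\frac{b_0\,\Gamma(\frac d2)\Gamma(\frac{d+1}2)}{\Gamma(\frac{d+a}2)\Gamma(\frac{d+1-a}2)},$$
$$\lambda_1=\frac{b_1}d\,{}_2F_1\big(\tfrac{1-a}2,\tfrac a2;\tfrac d2+1;1\big)=\frac{b_1\,\Gamma(\frac d2)\Gamma(\frac{d+1}2)}{2\,\Gamma(\frac{d+1+a}2)\Gamma(\frac{d+2-a}2)}.$$
Using $b_1/b_0=a\,g(2-a)/g(a)$ and $g(x)g(x+1)=x/2$, we get $p\lambda_1/\lambda_0=\Lambda_d(a)$. For $a=2$ the kernel is even, so $\lambda_1=0$.

If $1\le a\le2$, all Taylor coefficients of $k_a$ of order at least two are nonpositive. Each kernel $\langle u,\theta\rangle^m$ is positive semidefinite, and those with $m\le1$ annihilate harmonics of degree $l\ge2$. Hence $\lambda_l\le0$ for $l\ge2$. ∎

For $0<a<1$, the even part of $k_a$ is, by (3),
$$\mathbb{E}|Y_t|^a=b_0\big(1+a(1-a)\kappa_a(t)\big),\qquad\kappa_a(t)=\sum_{j\ge1}\frac{t^{2j}}{2j(2j-1)}\prod_{i=1}^{j-1}\Big(1+\frac{a(1-a)}{2i(2i-1)}\Big).\tag{4}$$
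The density of $Y_t$ is at most $4$ on $[-1/2,1/2]$, and $|Y_t|\le1+|Z|$. This gives the first statement below. The second follows by taking logarithms in (4), dividing by $a$ and letting $a\downarrow0$:
$$\sup_t\mathbb{E}\big(|Y_t|^{1/2}+|Y_t|^{-1/2}\big)<\infty,\qquad\mathbb{E}\log|Y_t|=\kappa_0(t)+\mathbb{E}\log|Z|.\tag{5}$$

For regularly varying densities of index in $(0,2)$, Proposition 2 is in essence a polar form of the asymptotics of Girard and Stupfler (2015). To dispense with regular variation, we average over scales with weights adapted to the moment index. This is in the spirit of the Pólya peak method (Drasin and Shea, 1972).

**Proof of Proposition 2.** Fix $u,u'\in S^{d-1}$ and $\nu>1$. Then
$$D(\nu r\rho(u)u)\le D(r\rho(u')u')\quad\text{for all large }r.\tag{6}$$
Indeed, write the left-hand side as $1-\alpha$, and take $\varepsilon$ with $(1+\varepsilon)/\nu\le1-\varepsilon$. For large $r$, the outer inclusion for $Q_\alpha$ gives $\nu r\le(1+\varepsilon)c_\alpha$. The inner inclusion then gives $r\rho(u')u'\in Q_\alpha$.

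*Step 1: finite variance.* The quantity $1-\|F(ru)\|^2$ is the trace of the covariance matrix of $e(ru-X)$. Besides, $r(e(ru-X)-u)\to\langle X,u\rangle u-X$ uniformly in $u$, and the norm of the left-hand side is at most $2\|X\|$. By dominated convergence,
$$2r^2D(ru)\to\operatorname{tr}\Sigma-\langle u,\Sigma u\rangle\quad\text{uniformly in }u.\tag{7}$$
Letting $\nu\downarrow1$ in (6) and exchanging $u,u'$ shows that $\rho^2$ is proportional to this limit. Thus $\rho$ is even. By (H), $f=h(\|\cdot\|_K)$ is even, so $\mathbb{E}X=0$. In polar coordinates, the limit $\mathbb{E}(\|X\|^2-\langle X,u\rangle^2)$ is then proportional to $T_2(\rho^{d+2})(u)$. Rescaling $\rho$ gives $(E_2)$.

From now on, $\mathbb{E}\|X\|^2=\infty$, so that $a\le2$.

*Step 2: weights.* Take $\delta_n\downarrow0$ with $\delta_n\le1/4$, and with $\delta_n<\min(a,2-a)$ if $0<a<2$.

For $a<2$, consider $r^{a+\delta_n}\min(1,(R_n/r)^{2\delta_n})$. Its expectation at $r=\|X\|$ is finite, and tends to infinity with $R_n$. Choose $R_n$ so that this expectation exceeds $n/\delta_n$. For $a=2$, consider instead $r^{2-\delta_n}$, whose expectation is finite and tends to infinity with $n$.

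In both cases, let $W_n$ be this function divided by its expectation. Then $\mathbb{E}W_n(\|X\|)=1$, $W_n\to0$ uniformly on bounded sets, and
$$\min(s^{a-\delta_n},s^{a+\delta_n})\le\frac{W_n(rs)}{W_n(r)}\le\max(s^{a-\delta_n},s^{a+\delta_n}),\qquad r,s>0.\tag{8}$$
Let $\mu$ be the probability measure proportional to $\rho^{d+a}\sigma$. We claim that, for continuous $\varphi$,
$$\mathbb{E}\big[W_n(\|X\|)\varphi(e(X))\big]\to\int\varphi\,d\mu.\tag{9}$$

We may assume $\varphi>0$. Write $f=\int_0^\infty\mathbb{1}_{L_t}dt$. Fix $\varepsilon$, and choose $t_0$ so that the limit shape inclusions hold for $t\le t_0$. Since $L_{t_0}$ is bounded, the levels $t>t_0$ contribute $o(1)$. By (8), uniformly in $t\le t_0$,
$$\int_{(1\pm\varepsilon)c_tK}W_n(\|y\|)\varphi(e(y))\,dy=c_t^dW_n(c_t)\Big[(1\pm\varepsilon)^{d+a}\int_K\|y\|^ady\int\varphi\,d\mu+o(1)\Big].$$
Compare this with the case $\varphi=1$. The ratio of $\int_{L_t}W_n\varphi$ to $\int_{L_t}W_n$ is within a factor $((1+\varepsilon)/(1-\varepsilon))^{d+a}+o(1)$ of $\int\varphi\,d\mu$, uniformly in $t\le t_0$. Integrating in $t$ and letting $\varepsilon\downarrow0$ proves (9).

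For the last two steps, set $D_0(x)=\mathbb{E}H(x,X)$, and let $F^\perp(ru)$ be the component of $F(ru)$ orthogonal to $u$. Since $F(ru)\to u$, for large $r$,
$$0\le(D_0-D)(ru)=\|F(ru)\|-\langle F(ru),u\rangle\le\|F^\perp(ru)\|^2.\tag{10}$$

*Step 3: the case $0<a\le2$.* First, $\mathbb{E}(\|X\|^2-\langle X,u\rangle^2)=\infty$. Otherwise, the bound $W_n(r)\le W_n(1)\max(1,r^2)$ would contradict (9) for $\varphi=1-\langle u,\cdot\rangle^2$. Fatou's lemma now gives $r^2D_0(ru)\to\infty$. By (1) and the Cauchy–Schwarz inequality, for every $M>0$,
$$\|F^\perp(ru)\|\le2M/r+\sqrt{2D_0(ru)\,\mathbb{P}(\|X\|>M)}.$$
Hence $D(ru)\sim D_0(ru)$ by (10).

Put $\gamma_n=1$ if $a<2$, and $\gamma_n=\delta_n$ if $a=2$. For fixed $c>0$,
$$2\gamma_n\,\mathbb{E}W_n(sY_t^+/c)/W_n(s)\to c^{-a}k_a(t)$$
uniformly in $s>0$ and $|t|\le1$. For $a<2$, this follows from (8) and $|Y_t|\le1+|Z|$. For $a=2$, it follows from $2\delta_n\mathbb{E}(Z^+)^{2-\delta_n}\to1$, the bound $|Y_t^+-\sqrt{1-t^2}Z^+|\le1$ and Minkowski's inequality. Therefore (2) and (9) give
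$$\gamma_n\int_0^\infty D_0(cru)\,dW_n(r)\to c^{-a}v(u),\qquad v(u)=\int k_a(\langle u,\theta\rangle)\,d\mu(\theta).$$
Bounded values of $r$ contribute $o(1)$, so the same limit holds with $D$ in place of $D_0$. Integrating (6) yields $(\nu\rho(u))^{-a}v(u)\le\rho(u')^{-a}v(u')$. Thus $v/\rho^a$ is constant, which is $(E_a)$ after rescaling.

*Step 4: the symmetric case with $a=0$.* Let $w_n(r)=\int_0^rW_n(s)\,ds/s$. Each $w_n$ is bounded, and $w_n\to0$ on bounded sets by the choice of $R_n$. By (8),
$$\Big|\frac{w_n(sy)-w_n(s)}{W_n(s)}-\log y\Big|\le|\log y|\big(\max(y,1/y)^{\delta_n}-1\big).$$
Symmetry and (2) give $D_0(ru)=\mathbb{P}(\|X\|\,|Y_{\langle u,e(X)\rangle}|>r)$. Using (5) and (9), we obtain
$$\int_0^\infty D_0(cru)\,dw_n(r)-\mathbb{E}w_n(\|X\|)\to\int\kappa_0(\langle u,\theta\rangle)\,d\mu(\theta)+\mathbb{E}\log|Z|-\log c.\tag{11}$$

Symmetry also gives $2F(ru)=\mathbb{E}[e(ru-X)+e(ru+X)]$. Apply (1), comparing these two vectors either with $u$ or with $\mp e(X)$. This yields
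$$\|F^\perp(ru)\|\le2\,\mathbb{E}\min(\|X\|/r,\ r/\|X\|).$$
By (8), $\int\|F^\perp(cru)\|\,dw_n(r)$ is bounded in $n$. Since $F^\perp(ru)\to0$, (10) shows that (11) holds with $D$ in place of $D_0$. Integrating (6), we find that $\log\rho(u)-\int\kappa_0(\langle u,\theta\rangle)\,d\mu(\theta)$ is constant. ∎

In what follows, $\nabla$ and $\Delta$ act on the sphere, and $\omega_l$ is the component of degree $l$ of a function $\omega$. Lemma 2 is a consequence of the decay of Fisher-type information along the heat flow, a method due to Bakry and Émery (1985). We include the computation, which follows Section 4 of Dolbeault *et al.* (2013).

**Lemma 2.** *If $\omega$ is positive and $C^1$ on $S^{d-1}$, and $0<\beta<1$, then*
$$(d-1)\int\omega_1^2\,d\sigma\le\Big(\int\omega\,d\sigma\Big)^\beta\int\|\nabla\omega\|^2\omega^{-\beta}d\sigma.$$

**Proof of Lemma 2.** Let $n=d-1$, $\psi=(e^{s\Delta}\omega)^{1-\beta/2}$, $z=\|\nabla\psi\|^2/\psi$ and $J(s)=\int\|\nabla\psi\|^2$. With $c=\beta/(2-\beta)\in(0,1)$, we have $\partial_s\psi=\Delta\psi+cz$, so
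$$-\tfrac12J'=\int(\Delta\psi)^2+c\int z\Delta\psi.$$
Let $\mathcal L$ be the trace-free Hessian of $\psi$, and $\ell=\mathcal L(e(\nabla\psi),e(\nabla\psi))$. Integration by parts gives
$$\int z\Delta\psi=\frac n{n+2}\int(z^2-2z\ell)\ge-\int\ell^2.$$
The spectral gap gives $\int(\Delta\psi)^2\ge nJ$. By Bochner's formula,
$$\int\ell^2\le\int|\mathcal L|^2=\frac{n-1}n\Big(\int(\Delta\psi)^2-nJ\Big)\le\int(\Delta\psi)^2-nJ.$$
Hence $J'\le-2nJ$, and $e^{2ns}J(s)/(1-\beta/2)^2$ is nonincreasing. Its limit at $0$ is $\int\|\nabla\omega\|^2\omega^{-\beta}$. Its limit at infinity is $n(\int\omega)^{-\beta}\int\omega_1^2$, because $e^{s\Delta}\omega\to\int\omega$ uniformly and $e^{ns}\nabla e^{s\Delta}\omega\to\nabla\omega_1$ in $L^2$. ∎

We now show that nonconstant solutions exist exactly when the constant solution is linearly unstable. Bidaut-Véron and Véron (1991) proved rigidity of this kind for local equations on the sphere.

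**Proof of Proposition 3.** *Step 1: existence for $0<a<a_d$.* Let $r=1+1/p$. The operator $T_a:L^r\to C(S^{d-1})$ is compact. Therefore $\int\omega T_a\omega\,d\sigma/\|\omega\|_{L^r}^2$ attains its maximum. Since $k_a\ge0$, there is a nonnegative maximizer $\omega$. It satisfies $T_a\omega=C\omega^{1/p}$ with $C>0$. As $k_a>0$ on $(-1,1]$, $\omega$ is positive and continuous.

Let $P$ be a harmonic of degree one with $\int P^2d\sigma=1$. At $1+\varepsilon P$, the quotient equals
$$\lambda_0+(\lambda_1-\lambda_0/p)\varepsilon^2+o(\varepsilon^2).$$
Since $\Lambda_d(a)>1$, constants are not maximizers. A multiple of $\omega^{1/(d+a)}$ is thus a nonconstant solution of $(E_a)$.

*Step 2: rigidity for $1\le a\le2$.* Take a nonconstant solution, and rescale it so that $v=\rho^a$ and $\omega=v^p$ satisfy $\lambda_0v=T_a\omega$. Then $\int v=\int v^p>(\int v)^p$, whence $\int\omega<1$. With $\beta=1-1/p$, Lemma 1 gives
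$$0<\frac{\lambda_0}p\int\|\nabla\omega\|^2\omega^{-\beta}=\lambda_0\int\langle\nabla\omega,\nabla v\rangle=\sum_{l\ge1}\lambda_l\,l(l+d-2)\int\omega_l^2\le\lambda_1(d-1)\int\omega_1^2.$$
Thus $\omega_1\ne0$, so $\rho$ is not even. Also $\lambda_1>0$, so $a<2$. Applying Lemma 2 to the right-hand side gives $\lambda_0/p<\lambda_1$, that is, $a<a_d$. Since $a_d>1$, this completes (i). It also proves (ii) for $a\ge1$.

*Step 3: even solutions for $0\le a<1$.* Let $\rho$ be an even solution and $U=(d+a)\log\rho$. Let $\mu$ be the probability measure proportional to $e^U\sigma$, and put
$$V(u)=\int\kappa_a(\langle u,\theta\rangle)\,d\mu(\theta)\ge0,\qquad C=(d+a)(1-a)\le d.$$
By (4), or by $(E_0)$ when $a=0$,
$$\nabla U=\frac{C\,\nabla V}{1+a(1-a)V}.\tag{12}$$
Write $\kappa_a(t)=t^2/2+\kappa_*(t)$, and correspondingly $V=V_1+V_*$. Let $G=\max\|\nabla U\|$, $M=\int\theta\theta'd\mu$ and $B=M-I_d/d$. Let $z$ be $d$ times the largest eigenvalue of $M$, and let $|B|$ be the Frobenius norm of $B$. We show that $G=0$.

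The function $P(u)=u'Bu$ satisfies $-\Delta P=2dP$, $\int P\,d\mu=|B|^2$ and $\|\nabla P\|\le\sqrt2|B|$. Hence
$$2d|B|^2=\int\langle\nabla P,\nabla U\rangle\,d\mu\le\sqrt2|B|G.$$
It follows that $z-1\le d|B|\le G/\sqrt2$. Since $\nabla V_1=\nabla P/2$, we also get $C\|\nabla V_1\|\le G/2$. In view of (12),
$$z\le1+G/\sqrt2,\qquad G\le2C\max\|\nabla V_*\|.\tag{13}$$

We next bound $\kappa_*$. As $\sum_{i\ge1}1/(2i(2i-1))=\log2$, the products in (4) are at most $2^{a(1-a)}$. Using $d\ge2$ and $\log2<0.7$,
$$C\,2^{a(1-a)}\le d\exp(0.2a-1.2a^2)\le1.01\,d.$$
Moreover, $1/(2j+3)\le\frac25\binom{2j}j4^{-j}$ for all $j\ge0$. This is checked directly for $j=0,1$, and by comparing successive ratios thereafter. Thus $\sum_{j\ge2}|t|^{2j-1}/(2j-1)\le\frac25|t|^3/\sqrt{1-t^2}$. Together with $1.01(\log2-\frac12)<0.2$, these bounds give
$$C|\kappa_*'(t)|\sqrt{1-t^2}\le0.404\,d\,t^2,\qquad0\le C\kappa_*(t)\le0.2\,d\,t^2.\tag{14}$$

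The first inequality in (14) implies $C\|\nabla V_*\|\le0.404z$. By (13), $z\le1+0.572z$, so $z\le2.4$.

Finally, let $\xi\perp u$ be unit vectors and $\Omega=\xi u'-u\xi'$. Differentiate $V_*(e^{s\Omega}u)$ at $s=0$, after transferring the rotation to the density of $\mu$. This gives
$$\langle\nabla V_*(u),\xi\rangle=\int\kappa_*(\langle u,\theta\rangle)\,\langle\nabla U(\theta),\Omega\theta\rangle\,d\mu(\theta).$$
As $\|\Omega\theta\|\le1$, the second inequality in (14) implies $C\|\nabla V_*\|\le0.2zG$. By (13), $G\le0.4zG\le0.96G$. Hence $G=0$. ∎

**Proof of Theorem 1.** Case (i) follows from Propositions 2 and 3(i). In case (ii), the sets $Q_\alpha$ are symmetric, so $\rho$ is even. Cases (ii) and (iii) then follow from Propositions 2 and 3(ii). ∎

**Proof of Theorem 2.** Let $\rho$ be a nonconstant solution of $(E_a)$, and $K$ the associated star body. Put $f_0(y)=c\|y\|_K^{-d-a}$, where $c$ is $a$ divided by the area of $S^{d-1}$. By (2) and $(E_a)$,
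$$\int H(x,y)f_0(y)\,dy=\|x\|^{-a}\,T_a(\rho^{d+a})(e(x))=\|x\|_K^{-a}.\tag{15}$$
We correct $f_0$, which is not integrable at the origin, into an exact solution. Fix $b$ with $a/2<b<\min(a,1)$, and let $\gamma=2b-a$, so that $0<\gamma<2-a$.

*Step 1: the linearized problem.* Let $\mathcal B_\delta$ be the Banach space of continuous functions on $\mathbb{R}^d\setminus\{0\}$ with $\|\eta\|_\delta=\sup\|x\|^\delta|\eta(x)|<\infty$. Define
$$A\eta(x)=p\|x\|_K^a\int H(x,y)\eta(y)f_0(y)\,dy.$$
We claim that, for some $\delta\in(0,\gamma/2)$, $A$ is bounded and $I-A$ is invertible on $\mathcal B_\delta$.

Writing $\eta_\tau(u)=\eta(e^\tau u)$, we have $(A\eta)_\tau=\int_{\mathbb{R}}A_s\eta_{\tau+s}\,ds$, where
$$A_s\varphi(u)=pa\,e^{-as}\rho(u)^{-a}\int H(u,e^s\theta)\varphi(\theta)\rho(\theta)^{d+a}d\sigma(\theta).$$
For $s\ne0$, the operator $A_s$ is compact on $C(S^{d-1})$ and norm continuous in $s$. By (1), $\|A_s\|\le Ce^{-as}\min(1,e^{2s})$. Consequently, $\widehat A(z)=\int e^{-zs}A_s\,ds$ is holomorphic with compact values on the strip $-a<\operatorname{Re}z<2-a$.

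By the Riemann–Lebesgue lemma, $I-\widehat A(z)$ is invertible for large imaginary $z$. The analytic Fredholm theorem (Steinberg, 1968) states that, for a holomorphic family of compact operators on a connected domain, invertibility of $I-\widehat A(z)$ at one point implies invertibility outside a discrete set. Choose $\delta\in(0,\gamma/2)$ so that the line $\operatorname{Re}z=\delta$ avoids this set.

Identify $\mathcal B_\delta$ with the bounded continuous functions from $\mathbb{R}$ to $C(S^{d-1})$, through $\eta\mapsto(e^{\delta\tau}\eta_\tau)_\tau$. Then $A$ is convolution with the integrable kernel $N_s=e^{\delta s}A_{-s}$. Its Fourier transform $\mathcal FN$ is smooth, and $I-\mathcal FN$ is invertible everywhere.

The claim now follows from the operator-valued Wiener lemma (Bochner and Phillips, 1942), which has a short proof here. Take a scalar Schwartz approximate identity $\phi$ with compactly supported Fourier transform, such that $N'=N-\phi*N$ has $L^1$ norm less than one. By the Neumann series, $(I-\mathcal FN')^{-1}-I$ is the transform of an integrable kernel. So is $(I-\mathcal FN)^{-1}-(I-\mathcal FN')^{-1}$, being smooth with compact support. Adding these two kernels to the identity gives a bounded inverse of $I-A$.

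*Step 2: a family of densities.* Let $\chi:\mathbb{R}^d\to[0,1]$ be continuous, equal to $0$ for $\|x\|\le1$ and to $1$ for $\|x\|\ge2$. Put $\chi_R=\chi(\cdot/R)$, and fix $r_0\ge1$ with $\int\chi_{r_0}f_0\le1/2$. For real $\eta$ with $\|\eta\|_\delta\le1/2$, set
$$f^\eta=\chi_{r_0}f_0(1+\eta)+m_\eta(1-\chi_{r_0}),$$
where $m_\eta>0$ makes the total mass one. This is a continuous positive density, affine in $\eta$. Let $F^\eta$ and $D^\eta$ be the associated functions, and define $\mathcal E_\eta$ by
$$\|x\|_K^aD^\eta(x)=1+A\eta(x)/p+\mathcal E_\eta(x).$$
For large $\|x\|$, uniformly in $\eta,\tilde\eta$ in the ball, we claim that
$$|\mathcal E_\eta(x)|\le C\|x\|^{-\gamma},\qquad|\mathcal E_\eta(x)-\mathcal E_{\tilde\eta}(x)|\le C\|x\|^{-\gamma}\|\eta-\tilde\eta\|_\delta.\tag{16}$$
Indeed, by (15),
$$\|x\|_K^{-a}\mathcal E_\eta(x)=\int H(x,y)\big[f^\eta-f_0(1+\eta)\big](y)\,dy-\big(\|F^\eta(x)\|-\langle F^\eta(x),e(x)\rangle\big).$$
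The integrand vanishes for $\|y\|\ge2r_0$. By (1) and $a+\delta<2$, the integral and its Lipschitz constant in $\eta$ are $O(\|x\|^{-2})$.

For the second term, (1) gives $\|e(x-y)-e(x)\|\le2(\|y\|/\|x\|)^b$. Since $b<a$ and the densities have mass one,
$$\|F^\eta(x)-e(x)\|\le C\|x\|^{-b},\qquad\|F^\eta(x)-F^{\tilde\eta}(x)\|\le C\|x\|^{-b}\|\eta-\tilde\eta\|_\delta.$$
The function $w\mapsto\|w\|-\langle w,e(x)\rangle$ vanishes at $e(x)$, and its gradient has norm at most $2\|w-e(x)\|$. The second term and its Lipschitz constant are therefore $O(\|x\|^{-2b})$. This proves (16).

*Step 3: the fixed point.* For large $\|x\|$, put
$$\mathcal N(\eta)=(1+A\eta/p+\mathcal E_\eta)^p-1-A\eta.$$
We have $|A\eta(x)|\le C\|x\|^{-\delta}\|\eta\|_\delta$ and $2\delta<\gamma$. By Taylor's formula and (16), $\mathcal N(\eta)(x)$ and its Lipschitz constant in $\eta$ are $O(\|x\|^{-2\delta})$. On the ball $\|\eta\|_\delta\le1/2$, the map
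$$\eta\mapsto(I-A)^{-1}\big(\chi_R\,\mathcal N(\eta)\big)$$
thus has norm and Lipschitz constant $O(R^{-\delta})$. For large $R\ge r_0$, it is a contraction of this ball. Let $\eta$ be its fixed point, $f=f^\eta$ and $D=D^\eta$.

For $\|x\|\ge2R$, the fixed point equation reads $1+\eta(x)=(\|x\|_K^aD(x))^p$. Since $ap=d+a$, this is $f(x)=cD(x)^p$. Both $f$ and $D$ are bounded away from zero on $\{\|x\|\le2R\}$, so $\{D\ge s\}=\{f\ge cs^p\}$ for all small $s>0$.

Finally, $\eta$ vanishes at infinity. Hence $f\sim c\|x\|_K^{-d-a}$ and $D\sim\|x\|_K^{-a}$, which gives the moment index and condition (M). ∎
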